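# Constrained MDPs with Many Trajectory Constraints: Near-Logarithmic Violation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained MDPs in which each of $m$ signed costs must have non-positive expected continuation after every trajectory. The known algorithm for this problem takes time exponential in $m$. We give a polynomial-time algorithm for arbitrary $m$. Its guarantee depends on the *debt* of a policy, the largest expected cost that the policy can accumulate before a stopping time. The algorithm matches, up to $\epsilon$, the reward of every safe policy with debt at most $D$. After every trajectory, its violation is $O(D\log^{1+\gamma}N)$, where $N=|\mathcal S|Hm/\epsilon$ and $\gamma>0$ is any constant. Under a standard complexity assumption, the exponent $1$ cannot be lowered. We also obtain nearly matching bounds for realized costs, where the best violation attainable in polynomial time is $H^{1/2\pm o(1)}$ at constant debt. Thus, for recoverable resources, trajectory safety can be approximated exponentially better than pathwise safety.

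## 1 Introduction

A constrained Markov decision process (CMDP) limits expected costs from the initial state [Altman, 1999]. Bernasconi, Castiglioni, and Marchesi [2026] impose these limits after every partial trajectory, and call the resulting policies *trajectory safe*. Their costs have both signs, because the model is meant for resources that can be spent and recovered. They obtain optimal reward with violation $\epsilon$ by discretizing the vector of future costs, which takes $(H/\epsilon)^{O(m)}$ grid points. They also show that inverse-polynomial violation is NP-hard when $m$ is unbounded.

This leaves a wide gap. With many constraints, violation $1/\mathrm{poly}$ is out of reach, while the linear program for classic CMDPs can have violation of order $H$. We ask what can be guaranteed in polynomial time.

As an example, consider an operator who manages many batteries. Each action drains some of them and charges others. The task is long, but a good plan never draws more than $D$ units from a battery before recharging it. Tracking all the battery levels takes exponentially many states. We show that the operator can nevertheless match the reward of this plan efficiently. After every trajectory, the expected future net drain of each battery is at most $D$ times a nearly logarithmic factor.

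### 1.1 Original Contributions

Our main result, Theorem 6.5, applies to arbitrary stochastic transitions and any number of signed costs. The table compares it with the two neighboring notions of safety.

| Costs are constrained | Violation in polynomial time | Hardness |
|---|---|---|
| in expectation from the start | $0$ (linear programming) | none |
| in expectation after every trajectory | $O(D\log^{1+\gamma}N)$ (Theorem 6.5) | $\log^{1-\gamma}N$ at $D=1$ (Theorem 4.1) |
| on the realized trajectory, with probability $1-\epsilon$ | $O(\sqrt{DH}\log^{1+\gamma}N)$ (Corollary 6.7) | $H^{1/2-\gamma}$ at $D=4$ (Theorem 4.2) |

In the last row, the benchmark obeys the bound $D$ on every realized trajectory. If a recovery action is available, we also obtain *exact* trajectory safety with a small loss in reward (Corollary 6.6).

The algorithm builds policies from pieces that stop at a diffuse random state. Two such pieces in sequence have a transition matrix of low approximate nonnegative rank. It is therefore enough to enforce the constraints from a few starting distributions, instead of from every state. This sharing keeps a recursion of logarithmic depth polynomial in size.

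The result has two limitations. It is uninformative when $D$ is comparable to $H$, and the degree of the polynomial is large and depends on $\gamma$.

### 1.2 Related Works

Zhang, Cheng, and Conitzer [2022] solve the case of one trajectory constraint exactly. Gan and Mandal [2026] give an approximation scheme for a discounted model with one cost. We know of no published polynomial-time guarantee for trajectory constraints with unbounded $m$. Constraints on realized costs are studied by McMahan and Zhu [2024].

**Relationship to Packing and Covering Along Paths.** For paths with many *nonnegative* costs, Li, Xu, and Zhang [2024] obtain polylogarithmic violation in quasi-polynomial time. Bamas, Li, and Rohwedder [2025] extend this to dynamic programs and obtain violation $n^{\varepsilon}$ in polynomial time. On the covering side, Chekuri and Pál [2005] treat submodular objectives on paths, and Rohwedder and Zenklusen [2026] treat them in MDPs. Polynomial-time algorithms for the path version appear in Rohwedder [2026] and, with a logarithmic ratio, in [GST, 2026]. These works concern monotone quantities. With signed costs, Theorem 4.2 rules out polylogarithmic bounds on realized sums, so conditional expectations must be controlled directly.

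We use several standard tools:

- accumulated Lagrange multipliers for forward-looking constraints [Marcet and Marimon, 2019];
- options [Sutton et al., 1999];
- multiplicative weights [Arora et al., 2012];
- sampled matrix products [Drineas et al., 2006].

Our use of sampled intermediate states at several scales is in the spirit of Thorup and Zwick [2005].

## 2 CMDPs With Trajectory Safety and Bounded Debt

### 2.1 Constrained MDPs

A CMDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, a horizon $H$, and an initial distribution. At step $h\in[H]$, it has transitions $p_h(\cdot|s,a)$, rewards $r_h(s,a)\in[0,1]$, and costs $c_{h,i}(s,a)\in[-1,1]$ for $i\in[m]$. All data are rational.

A policy $\pi$ assigns an action distribution to each trajectory $\tau=(s_1,a_1,\dots,s_h)$. We write $V^\pi$ and $C_i^\pi$ for its expected total reward and costs. We write $C^\pi_{h,i}(\tau)$ for the expected $i$-th cost from step $h$ onward, given $\tau$. Logarithms are in base two.

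### 2.2 Trajectory Safety and Debt

The *violation* of $\pi$ is $\max_{h,i,\tau}C^\pi_{h,i}(\tau)$. The policy is *safe* if this is at most zero. Let $\mathrm{OPT}$ be the largest reward of a safe policy.

**Definition 2.1 (Debt).** Set $Y^\pi_{H+1,i}=0$ and
$$Y^\pi_{h,i}(\tau)=\max\Big\{0,\ \mathbb E_\pi\big[c_{h,i}(s_h,a_h)+Y^\pi_{h+1,i}(\tau,a_h,s_{h+1})\,\big|\,\tau\big]\Big\}.$$
The *debt* of $\pi$ is $\max_{h,i,\tau}Y^\pi_{h,i}(\tau)$.

This is the optimal stopping recursion. Thus $Y^\pi_{h,i}(\tau)$ is the largest expected $i$-th cost accumulated between $\tau$ and a later stopping time. In particular, violation is at most debt.

For $D\ge1$, let $\mathrm{OPT}_D$ be the largest reward of a safe policy with debt at most $D$. It equals $\mathrm{OPT}$ whenever some optimal policy has debt at most $D$.

Our algorithms output *controllers*, which choose actions online in polynomial time using private coins. A controller induces a policy through its conditional action probabilities. After an event of probability zero, it restarts from the current step and state.

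## 3 Why Debt?

Debt can be much smaller than the horizon in three common situations.

* **Budgets.** Suppose consumptions lie in $[0,1]$ and expected remaining consumption must always be at most an integer $B$. This is modeled by appending $B$ steps of cost $-1$. Every safe policy has debt at most $B$, so $\mathrm{OPT}_B=\mathrm{OPT}$.
* **Storage.** If the net cost of every future interval is at most $D$, as with a battery of capacity $D$, then the debt is at most $D$.
* **Bounded slack.** If a safe policy keeps every $C^\pi_{h,i}$ in $[-D,0]$, optional stopping bounds its debt by $D$.

Small debt does not make the classic formulation adequate. Suppose the first action selects one of two lanes. Each further step in a lane earns reward $1$, and costs $(1,-1)$ in the first lane and $(-1,1)$ in the second. At any time the agent may instead move permanently to a free road with reward $1/2$ per step. Safe policies leave the lanes immediately and have zero debt. The classic optimum tosses a coin between the lanes and stays there, with violation $H-1$.

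## 4 Two Barriers With Many Constraints

Throughout the paper, $\gamma\in(0,1)$ is a fixed constant.

**Nearly Logarithmic Violation Is Needed.** The first barrier applies to trajectory safety.

**Theorem 4.1.** *Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm implements a policy with reward at least $\mathrm{OPT}-1/2$ and violation at most $\log^{1-\gamma}(|\mathcal S|Hm)$. This holds even when transitions are deterministic and every safe policy has debt at most $1$.*

**Realized Costs Are Much Harder.** Call a complete trajectory *$D$-feasible* if every cost sums to at most $D$ over every interval of steps.

**Theorem 4.2.** *It is NP-hard to distinguish CMDPs that have a $4$-feasible trajectory from those that have no $H^{1/2-\gamma}$-feasible trajectory, even with one state and two actions.*

## 5 A Lagrangian Description of Low-Debt Policies

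In Sections 5 and 6 we assume that some policy has debt at most $D$. A *node* is a pair $x=(h,s)$. Let $X$ be the set of nodes, and let $n=|X|$. Fix a loss $\ell(x,a)\in[-1,1]$ to be minimized.

### 5.1 From Debt to Balance

We extend each action by a *disposal* vector $d\in\{0,1\}^m$, which affects neither transitions nor losses. The *load* of an extended action is
$$g(x,a,d)=\frac1{2D}\big(c(x,a)+d,\ -c(x,a)-d\big)\in[-1,1]^{2m}.$$
A controller is *$B$-balanced* if, at the beginning of every step, its expected remaining load has $\ell_\infty$-norm at most $B$. The expectation is conditional on the entire past, including private coins.

**Lemma 5.1.** *(a) Every continuation of a policy with debt at most $D$ can be made $1$-balanced by adding disposals. (b) A controller that is $B$-balanced from every node induces a policy with debt at most $4DB$.*

For $\lambda\in\mathbb R^{2m}$, let $J_\lambda(x)$ be the infimum of $\mathbb E\sum(\ell+\lambda\cdot g)$ over $1$-balanced controllers started at $x$. It is finite by Lemma 5.1(a). Functions on nodes take the value zero once the episode has ended. The algorithm never computes $J$, and its analysis rests on two properties.

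**Lemma 5.2.** *For all $x$ and $\lambda$, all $\alpha\ge0$, and every probability vector $\mu\in\mathbb R^{2m}$,*
$$\min_{a,d}\Big[\ell(x,a)+\lambda\cdot g(x,a,d)+\sum_y p(y|x,a)J_\lambda(y)\Big]\le J_\lambda(x),\tag{1}$$
$$|J_{\lambda+\alpha\mu}(x)-J_\lambda(x)|\le\alpha.\tag{2}$$

### 5.2 Diffuse Options

An *option* is a controller that may stop before the episode ends. For an option started at $u$, let $P(u,x)$ be its probability of stopping at $x\in X$, and let $L(u)$ be its expected total load. Its *value* for $\lambda$ and a terminal function $\phi:X\to\mathbb R$ is
$$v(u)=\mathbb E\Big[\sum\ell\Big]+\lambda\cdot L(u)+\sum_xP(u,x)\phi(x).$$
After two diffuse options, the distribution reached from any start is close to a combination of a few shared distributions.

**Lemma 5.3.** *Let $Q_1,Q_2$ be substochastic matrices on $U\subseteq X$ with entries at most $1/\sigma'$, where $|U|\le R'\sigma'$. Let $Q=Q_1Q_2$, $\delta\in(0,1)$, and $K=\lceil(R'/\delta)^2\log(8n^2)\rceil$. In time polynomial in $K$ and the input size, one can find rows $\nu_1,\dots,\nu_K$ of $Q_2$ and weights $a_j(u)\ge0$ such that, for all $u,x\in U$,*
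$$\sum_j a_j(u)\le2,\qquad |Q(u,x)-\widetilde Q(u,x)|\le\frac{\delta}{\sigma'},\qquad\text{where }\widetilde Q(u,x)=\sum_j a_j(u)\nu_j(x).$$

## 6 Implementing Efficiently a Policy With Small Violation

The algorithm consists of two mutually recursive procedures. BALANCE controls the load from one starting distribution. SPREAD combines a few calls to BALANCE to control the load from every node of a set.

Let $\epsilon\in(0,1/2]$ and $N=nm/\epsilon$. By decreasing $\epsilon$, we may assume that $N$ exceeds a large constant depending on $\gamma$. Fix an integer $b$ with $\log(b+1)\ge2/\gamma$, and set
$$q=\lceil\log^{\gamma/2}N\rceil,\qquad k=240q+1,\qquad j^\star=1+\lceil\log_{b+1}\log(2n)\rceil,$$
$$\kappa=12\cdot2^{j^\star},\qquad\rho=k\kappa+2,\qquad\eta=2^{-\lceil\log N\rceil^2}.$$
Then $q\ge2$, and both $k$ and $\kappa$ are $O(\log^{\gamma/2}N)$.

Each call receives a scale $0<\sigma\le2n$, an integer $R\ge40q$, a multiplier $\lambda$, and a terminal function $\phi$. Within a call, we write
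$$\sigma'=\sigma/R^b,\qquad R'=2R^{b+1},\qquad M=H(1+\|\lambda\|_1)+\|\phi\|_\infty+1.$$
The values returned by a call refer to its own $\lambda$ and $\phi$. If a prescribed choice does not exist, the procedure chooses arbitrarily. The analysis shows that this never happens in the calls we make.

### 6.1 Balancing Procedure

The input $\nu$ is a measure on $X$ with total mass at most $1$ and entries at most $1/\sigma'$.

**Algorithm 1: BALANCE$(\nu,\sigma,R,\lambda,\phi)$**

Let $\alpha_j=(\eta/\rho)(1+1/\rho)^{j-1}$, and let $\Lambda$ be the first index with $\alpha_\Lambda\ge2M$. Set $\vartheta=1/(20\sigma)$, $G=\{x:\nu(x)\ge\vartheta\}$, and $f\equiv0$. Repeat the following for $T=60k\Lambda R^b+4\rho^2\lceil\log 2m\rceil$ rounds.

1. Obtain a probability vector $\mu\in\mathbb R^{2m}$ from multiplicative weights.
2. For each $j\in[\Lambda]$, build an option $A_j$ from every node of $G$.
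   * Set $\psi_0=\phi-\alpha_j$.
   * For $l=1,\dots,k$, let $O_l=\text{SPREAD}(G,\sigma/q,40q,\lambda+\alpha_j\mu,\psi_{l-1})$. Let $\psi_l$ equal its values on $G$ and $\psi_0$ elsewhere.
   * Let $A_j$ run $O_k,\dots,O_1$ in order, ending early if one of them stops outside $G$. Set $z_j(x)=\mu\cdot L_{A_j}(x)-2$.
3. Define the option of this round from each node $x$.
   * If $x\notin G$, stop immediately.
   * If $x\in G$ and $z_1(x)\le1$, run $A_1$.
   * Otherwise, choose $j$ with $z_j(x)>1\ge z_{j+1}(x)$. Randomize between $A_j$ and $A_{j+1}$ so that the mean of $z$ lies in $[1,2]$, using probabilities that are multiples of $1/(2\rho)$.
4. Let $L$ and $P$ describe this option. Give the payoff vector $\sum_x\nu(x)L(x)$ to multiplicative weights.
5. For each $y\notin G$, increase $f(y)$ by $\frac1T\sum_{x\in G}\nu(x)P(x,y)$. Then add to $G$ every $y$ with $f(y)\ge\vartheta$.

Return the uniform mixture of the options of the $T$ rounds.

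### 6.2 Spreading Procedure

The input $F\subseteq X$ satisfies $|F|\le R\sigma$.

**Algorithm 2: SPREAD$(F,\sigma,R,\lambda,\phi)$**

If $\sigma\le1$, return from each $u\in F$ a one-step option of minimum value.

Otherwise, set $\delta=1/(10\rho R')$, $U=F$, $\hat\phi=\phi+\eta$, and $f\equiv0$. Repeat the following for $T=\delta^{-2}\lceil\log(2M/\eta)\rceil$ rounds.

1. Let $O_2=\text{SPREAD}(U,\sigma',R',\lambda,\hat\phi)$. Let $\phi_2$ equal its values on $U$ and $\phi$ elsewhere. Let $O_1=\text{SPREAD}(U,\sigma',R',\lambda,\phi_2)$. We call $O_1$ and $O_2$ the *connectors*.
2. Let $Q_1,Q_2$ be their stopping matrices restricted to $U\times U$. Apply Lemma 5.3 to obtain $Q,\widetilde Q,a_j,\nu_j$.
3. For $j\in[K]$, let $B_j=\text{BALANCE}(\nu_j,\sigma,R,\lambda,\phi)$. Let $\bar v(x)$ be the largest of their values at $x$.
4. Call $x\in U$ *raised* if $(1-\delta)(\bar v(x)-\phi(x))>\hat\phi(x)-\phi(x)$.
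5. Define the option of this round from each $u\in F$.
   * Run $O_1$ and then $O_2$. If either stops outside $U$, end there. We call this an *exit*.
   * If $O_2$ stops at a raised node, end there.
   * If it stops at another $x\in U$, run $B_j$ with probability
   $$(1-\delta)\frac{a_j(u)\nu_j(x)}{\max\{Q(u,x),\widetilde Q(u,x)\}},$$
   rounded down to a multiple of $\delta/K$. With the remaining probability, end at $x$.
6. Set $\hat\phi(x)=\bar v(x)$ at every raised node.
7. For each $y\notin U$, increase $f(y)$ by $\frac1T\sum_{u\in F}\Pr[\text{exit at }y\text{ from }u]$. Then add to $U$ every $y$ with $f(y)\ge1$.

Return the uniform mixture of the options of the $T$ rounds.

The function $\hat\phi$ resolves a circular dependence. The connectors need the values of the options $B_j$, which in turn depend on the connectors. So $\hat\phi$ guesses these values, and each node can refute the guess in only a small fraction of the rounds.

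### 6.3 Theoretical Guarantees

For a call, let $Z$ be the number of calls in its recursion tree, including itself.

**Lemma 6.1.** *A call $\mathrm{SPREAD}(X,2n,40q,0,\phi)$ with $\|\phi\|_\infty\le2H$ has recursion depth $O(\log n)$ and $Z\le N^{O(1)}$.*

A call is *$e$-admissible* if it meets the input conditions above and
$$e\ge0,\qquad\phi\le J_\lambda+e,\qquad e+Z\eta\le1.$$
The next two lemmas are proved by a joint induction.

**Lemma 6.2.** *An $e$-admissible call to BALANCE returns options satisfying:*

* (B1) *$\|L(x)\|_\infty\le\rho$ for every $x$, and $\|\sum_x\nu(x)L(x)\|_\infty\le5$;*
* (B2) *$\sum_x\nu(x)P(x,y)\le1/(5\sigma)$ for every $y$;*
* (B3) *$v\le J_\lambda+e+Z\eta$.*

**Lemma 6.3.** *An $e$-admissible call to SPREAD returns options satisfying:*

* (S1) *each takes at least one step, and $\|L(u)\|_\infty\le\kappa$ for every $u\in F$;*
* (S2) *$P=P'+P''$ with $P',P''\ge0$, where $P'\le1/\sigma$ entrywise, $P''(u,y)=0$ for $y\in F$, and $\sum_{u\in F}P''(u,y)\le2$ for every $y$;*
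* (S3) *$v\le J_\lambda+e+Z\eta$ on $F$.*

Repeating SPREAD at the largest scale gives a complete controller.

**Lemma 6.4.** *In deterministic polynomial time, one can construct a controller that, from every node $x$, is $O(\log^{1+\gamma}N)$-balanced and has expected loss at most $J_0(x)+\epsilon$.*

**Theorem 6.5.** *Suppose we are given a CMDP, an error $\epsilon\in(0,1/2]$, and $D\ge1$ such that some safe policy has debt at most $D$. A deterministic algorithm, running in time polynomial in the input size and $1/\epsilon$, constructs a controller whose policy $\pi$ satisfies*
$$V^\pi\ge\mathrm{OPT}_D-\epsilon,\qquad C_i^\pi\le\epsilon\quad\forall i\in[m],$$
*and has debt $O(D\log^{1+\gamma}N)$. In particular,*
$$C^\pi_{h,i}(\tau)\le O(D\log^{1+\gamma}N)\qquad\text{for every }h,\ i,\text{ and }\tau.$$

The construction also gives exact safety when recovery is always possible, and it controls realized costs.

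**Corollary 6.6.** *Suppose in addition that every node has an action whose costs are all at most $-\zeta<0$. Then a safe policy with reward $\mathrm{OPT}_D-O(\zeta^{-1}D\log^{1+\gamma}N)$ can be implemented in polynomial time.*

**Corollary 6.7.** *Suppose only that some policy with reward $V^\star$ almost surely produces a $D$-feasible trajectory. In polynomial time, one can implement a policy with reward at least $V^\star-\epsilon$ whose trajectory is $O(\sqrt{DH}\log^{1+\gamma}N)$-feasible with probability at least $1-\epsilon$. For nonnegative costs, this bound can be replaced by $O(D\log^{2+\gamma}N)$.*

## References

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

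M. Bernasconi, M. Castiglioni, and A. Marchesi. Constrained MDPs with trajectory constraints. *NeurIPS*, 2026.

M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.

P. Drineas, R. Kannan, and M. Mahoney. Fast Monte Carlo algorithms for matrices I. *SIAM Journal on Computing*, 2006.

J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[GST] Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 2004.

E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust s-t path. *ICALP*, 2024.

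A. Marcet and R. Marimon. Recursive contracts. *Econometrica*, 2019.

J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. *AISTATS*, 2024.

P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 1988.

L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.

L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

R. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.

M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 2005.

H. Zhang, Y. Cheng, and V. Conitzer. Efficient algorithms for planning with participation constraints. *EC*, 2022.

## A Proofs Omitted From Section 4

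**Proof of Theorem 4.1.** In Group Steiner Tree, one seeks a shortest tree that contains a root and meets each of several groups of vertices. Halperin and Krauthgamer [2003] show that, for every fixed $\gamma'>0$, approximating it within $\log^{2-\gamma'}I$ is NP-hard under randomized quasi-polynomial reductions, where $I$ is the input size. We turn the assumed algorithm into a randomized $O(\log^{2-\gamma}I)$-approximation.

*Construction.* Let the graph have $n_0$ vertices, and guess $\Theta$ between the optimum and twice the optimum. Replace each distance $\Delta$ by $\lceil n_0\Delta/\Theta\rceil$. Suppose that $m$ groups are still uncovered.

A state records a vertex and the rounded length traveled, which may not exceed $3n_0$. The process starts at the root and has $n_0$ phases. In each phase, the agent first moves to a vertex or stays where it is. It then has one step for each uncovered group $i$. If its vertex belongs to that group, it may *claim* the group, earning reward $1$ and paying cost $1$ on constraint $i$. A final step has cost $-1$ on every constraint. Illegal actions do nothing.

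Never claiming is safe. A policy is safe exactly when the expected number of future claims of each group is always at most $1$. Hence safe policies have debt at most $1$.

*Analysis.* A shortcut tour of the optimal tree has rounded length at most $2n_0+n_0$. Consider the policy that follows it, claims each group once, and never claims after leaving this trajectory. It is safe, so $\mathrm{OPT}\ge m$.

Let $\beta=O(\log^{1-\gamma}I)$ bound the violation of the returned policy, and let $X_i$ count its claims of group $i$. Conditioning on the first claim gives
$$\mathbb E X_i\le(2+\beta)\Pr[X_i\ge1].$$
One execution therefore covers at least $(m-1/2)/(2+\beta)$ groups in expectation, using a walk of length at most $3\Theta$ from the root. Repeat on the groups that remain. After $O((2+\beta)\log I)$ repetitions, all groups are covered with probability at least $1/2$. The union of the walks gives the claimed approximation. ∎

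**Proof of Theorem 4.2.** We adapt the Hadamard amplification of Charikar, Newman, and Nikolov [2011]. Given $A\in\{0,1\}^{m_0\times n_0}$ with four ones in each row, it is NP-hard to decide whether $Ax=0$ for some $x\in\{\pm1\}^{n_0}$ [Guruswami, 2004].

Let $W$ be a Hadamard matrix whose order $K$ is the least power of two above $(m_0n_0)^{1/\gamma}$. There are $H=Kn_0$ steps, indexed lexicographically by $(t,j)\in[K]\times[n_0]$. At step $(t,j)$, the agent chooses a sign $x^t_j$. For each $l\in[K]$ and $i\in[m_0]$, there are two constraints, with costs $\pm W_{lt}A_{ij}x^t_j$.

If $Ax=0$, play $x$ in every block. Each block sums to zero and all prefix sums lie in $[-2,2]$, so the trajectory is $4$-feasible.

Otherwise, every trajectory has $Ax^t\ne0$ for all $t$. For some row $i$, the integer vector $y=((Ax^t)_i)_{t\in[K]}$ then has at least $K/m_0$ nonzero entries. Since $W^\top W=KI$,
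$$\|Wy\|_\infty\ge\|y\|_2\ge\sqrt{H/(m_0n_0)}>H^{1/2-\gamma}.$$
Some constraint has total cost $\|Wy\|_\infty$. ∎

## B Proofs Omitted From Section 5

**Proof of Lemma 5.1.** (a) After $\tau$, draw $d_i\in\{0,1\}$ independently with mean
$$Y^\pi_{h,i}(\tau)-\mathbb E_\pi[c_{h,i}+Y^\pi_{h+1,i}\mid\tau].$$
This lies in $[0,1]$, because $c_{h,i}\ge-1$ and $Y^\pi_{h+1,i}\ge0$. By backward induction, the expected remaining sum of $c_i+d_i$ equals $Y^\pi_{h,i}(\tau)\in[0,D]$.

(b) Let $W_t$ be the expected sum of $c_i+d_i$ from step $t$ onward, given the entire past. Then $|W_t|\le2DB$. Since $d_i\ge0$, every stopping time $t^\ast\ge h$ satisfies
$$\mathbb E\Big[\sum_{t=h}^{t^\ast-1}c_{t,i}\,\Big|\,\tau\Big]\le\mathbb E[W_h-W_{t^\ast}\mid\tau]\le4DB.$$
For a trajectory of probability zero, apply this argument from the last restart. ∎

**Proof of Lemma 5.2.** After its first step, a $1$-balanced controller continues as a $1$-balanced controller from the next node $y$. Its conditional objective from there is at least $J_\lambda(y)$. Averaging and taking the infimum gives (1).

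The expected load $L$ of a $1$-balanced controller satisfies $|\mu\cdot L|\le1$. Replacing $\lambda$ by $\lambda+\alpha\mu$ therefore changes its objective by at most $\alpha$, which gives (2). ∎

**Proof of Lemma 5.3.** Draw $w_1,\dots,w_K$ independently and uniformly from $U$. Set $\nu_j=Q_2(w_j,\cdot)$ and $a_j(u)=|U|Q_1(u,w_j)/K$.

Then $\widetilde Q(u,x)$ is an average of $K$ independent variables in $[0,R'/\sigma']$ with mean $Q(u,x)$. Likewise, $\sum_ja_j(u)$ is an average of variables in $[0,R']$ with mean at most $1$. By Hoeffding's inequality, each of the at most $2n^2$ requirements fails with probability at most $2\exp(-2K\delta^2/R'^2)<1/(4n^2)$. So a valid choice exists. The method of pessimistic estimators [Raghavan, 1988] finds one deterministically. ∎

## C Proofs Omitted From Section 6

**Proof of Lemma 6.1.** By the *children* of a SPREAD call we mean its connectors and the SPREAD calls made by its BALANCE calls. A child has scale at most $\sigma/q\le\sigma/2$, so the depth is $O(\log n)$.

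Every option has value at most $M-1$ in absolute value, and $\alpha_\Lambda\le4M$. It follows that the parameter $M$ of a child is at most $16HM$. Hence $\log(M/\eta)=O(\log^2N)$ throughout the recursion.

All loop lengths in a call are therefore at most $(R\log N)^{O(1)}$. Moreover, $\log N\le R^{2/\gamma}$ because $R\ge q$. So there is a constant $a=a(\gamma)$ such that a SPREAD call, its BALANCE calls, and its children number at most $R^a$ in total.

We claim that $Z\le R^a\sigma^{7a}$ whenever $\sigma>1$. A child with scale at most $1$ has $Z=1$. By induction, any other child has $Z$ at most
$$(2R^{b+1})^a(\sigma/R^b)^{7a}\qquad\text{or}\qquad(40q)^a(\sigma/q)^{7a}.$$
Both quantities are at most $\sigma^{7a}$, since $2R^{b+1}\le R^{7b}$ and $40q\le q^7$. This proves the claim. At the root, $Z\le(40q)^a(2n)^{7a}$. ∎

We prove Lemmas 6.2 and 6.3 together, by induction on the recursion tree. Within a call, we treat the subcalls in the order in which they are made.

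**Proof of Lemma 6.2.** *Subcalls.* Initially $|G|\le1/\vartheta$. Since $\sum_yf(y)\le1$, at most $1/\vartheta$ nodes are added later. Hence $|G|\le40\sigma=40q\cdot(\sigma/q)$, as the subcalls require.

By (2), $\psi_0\le J_{\lambda+\alpha_j\mu}+e$. Apply (S3) successively to $O_1,\dots,O_k$. Each adds $\eta$ times the size of its recursion tree to the error. So all these calls are admissible, and
$$\psi_k\le J_{\lambda+\alpha_j\mu}+e',\qquad\text{where }e'=e+(Z-1)\eta.$$

*Values.* Fix $x\in G$, and let $v_j$ be the value of $A_j$ from $x$ for $(\lambda,\phi)$. By construction, $\psi_k(x)$ is its value for $(\lambda+\alpha_j\mu,\phi-\alpha_j)$. Therefore
$$v_j+\alpha_j\,\mu\cdot L_{A_j}(x)-\alpha_j\le\psi_k(x)\le J_\lambda(x)+\alpha_j+e',$$
where the second inequality uses (2). That is,
$$v_j\le J_\lambda(x)+e'-\alpha_jz_j.\tag{3}$$
By (S1), $\|L_{A_j}(x)\|_\infty\le k\kappa$, so $|z_j|\le\rho$.

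If $z_1\le1$, then (3) gives $v_1\le J_\lambda(x)+e'+\eta$.

Suppose instead that $z_1>1$. Since $J_\lambda(x)+e'-v_\Lambda\le2M\le\alpha_\Lambda$, inequality (3) gives $z_\Lambda\le1$. So the index $j$ in Step 3 exists. Changing the mixing probability by $1/(2\rho)$ changes the mean $\bar z$ by at most $1$, so the required mixture exists too. If it gives weight $\theta$ to $A_{j+1}$, its value is at most
$$J_\lambda(x)+e'-\alpha_j\bar z-\theta\frac{\alpha_j}{\rho}z_{j+1}\le J_\lambda(x)+e'.$$
Outside $G$, the value is $\phi(x)$. This proves (B3).

*Loads.* In every round, each node has $\|L(x)\|_\infty\le\rho$ and $\mu\cdot L(x)\le4$. So the payoff vectors $y^t$ lie in $[-\rho,\rho]^{2m}$ and satisfy $\mu^t\cdot y^t\le4$. Run multiplicative weights on $y^t/\rho$ with learning rate $1/(2\rho)$. Its standard guarantee [Arora et al., 2012] is
$$\max_i\frac1T\sum_ty^t_i\le\frac1T\sum_t\mu^t\cdot y^t+\frac12+\frac{2\rho^2\ln(2m)}T\le5.$$
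The load coordinates come in opposite pairs, which proves (B1).

*Stopping distribution.* Starting from $\nu$, there are three ways to stop at $y$.

1. The option stops immediately. This requires $y\notin G$, and contributes at most $\nu(y)<\vartheta$.

2. The option starts in $G$ and stops outside $G$. Suppose first that all starts use the same $A_j$. By the input condition and (S2), the measure on $G$ before each of its $k$ pieces has entries at most $1/\sigma'$. Each piece thus sends mass at most $q/\sigma+2/\sigma'\le3/\sigma'$ to $y$. Summing over pieces and over $j$, one round increases $f(y)$ by at most $3k\Lambda/(T\sigma')\le\vartheta$. Once $f(y)\ge\vartheta$, it no longer increases. The total contribution is $f(y)\le2\vartheta$.

3. All $k$ pieces stop in $G$. Each piece takes at least one step, so the intermediate stopping nodes have strictly increasing step indices. Each subset of $G$ of size $k-1$ yields at most one such sequence. By (S2), the contribution is at most
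$$\binom{|G|}{k-1}\Big(\frac q\sigma\Big)^k\le\frac q\sigma\cdot\frac{(40q)^{240q}}{(240q)!}\le\frac q\sigma\,2^{-240q}\le\vartheta.$$

The sum is at most $4\vartheta=1/(5\sigma)$, which proves (B2). ∎

**Proof of Lemma 6.3.** The *height* of a call is zero if $\sigma\le1$. Otherwise it is one more than the height of its connectors. Along a chain of connectors, the parameter $R$ is at least $2^{(b+1)^j}$ after $j$ steps. Once it reaches $2n$, the next scale is at most $1$. So every height is at most $j^\star$. We prove (S1) in the stronger form
$$\|L(u)\|_\infty\le12\cdot2^{j}-11\qquad\text{at height }j.\tag{4}$$

If $\sigma\le1$, then (4) holds because $\|g\|_\infty\le1$. Property (S2) holds with $P''=0$, and (S3) follows from (1). Assume now that $\sigma>1$.

*Subcalls.* Since $\sum_yf(y)\le|F|$, at most $|F|$ nodes are added to $U$. Hence $|U|\le2|F|\le R'\sigma'$.

Every entry of a terminal function passed to a subcall is an entry of $\phi$, an entry of $\phi+\eta$, or a value returned at that node by an earlier subcall. All subcalls use the same $\lambda$. By (B3) and (S3), the error accumulated at any point is therefore at most $e+\eta$ plus $\eta$ times the total size of the completed recursion trees. So all subcalls are admissible, and their values are at most $J_\lambda+e+Z\eta$.

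By (S2), the entries of $Q_1$ and $Q_2$ are at most $1/\sigma'$. Thus Lemma 5.3 applies, and each $\nu_j$ is a valid input to BALANCE.

*Values.* Fix a round, and consider what happens after $O_2$ stops at $x$. If $x$ is raised or lies outside $U$, the continuation has value $\phi(x)\le\hat\phi(x)$. Otherwise, some $B_j$ is run with probability at most $1-\delta$, so the continuation has value at most
$$\phi(x)+(1-\delta)\max\{0,\bar v(x)-\phi(x)\}\le\hat\phi(x).$$
Consequently, the continuation after $O_1$ has value at most $\phi_2$. The whole option then has value at most the value returned for $O_1$. This proves (S3).

*Unmatched mass.* Fix $u\in F$ and a round. For $x\in U$, let $w_j(x)$ be the probability that the option starts $B_j$ at $x$. Step 5 gives $w_j(x)\le a_j(u)\nu_j(x)$. Define
$$\Delta(x)=\max\{Q(u,x),\widetilde Q(u,x)\}-\sum_jw_j(x),$$
and set $\Delta(x)=0$ outside $U$. This quantity bounds both the probability of ending at $x\in U$ without running any $B_j$, and the deficit $\sum_j(a_j(u)\nu_j(x)-w_j(x))$.

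Suppose $x$ is not raised. Before rounding, $\sum_jw_j(x)=(1-\delta)\min\{Q(u,x),\widetilde Q(u,x)\}$, and rounding loses at most $\delta Q(u,x)$. Since $Q(u,x)\le1/\sigma'$, Lemma 5.3 gives $\Delta(x)\le3\delta/\sigma'$. If $x$ is raised, then $\Delta(x)\le2/\sigma'$.

The gap $\hat\phi(x)-\phi(x)$ starts at $\eta$ and never exceeds $2M$. Each raise multiplies it by more than $1/(1-\delta)$. So $x$ is raised in at most $\delta^{-1}\ln(2M/\eta)\le\delta T$ rounds. The average of $\Delta(x)$ over the rounds therefore satisfies
$$\bar\Delta(x)\le5\delta/\sigma'.\tag{5}$$

*Stopping distribution.* Let $P''$ account for exits, and $P'$ for all other stops. By (5) and (B2),
$$P'(u,y)\le\frac{5\delta}{\sigma'}+\frac2{5\sigma}\le\frac1\sigma.$$
Exits lie outside $U\supseteq F$. By (S2), every column of a connector's stopping matrix sums to at most $|U|/\sigma'+2\le R'+2$, and every column of $Q_1$ sums to at most $R'$. In one round, the exit probabilities at $y$, summed over $u\in F$, are thus at most $(R'+1)(R'+2)\le T$. Hence $f(y)$ increases by at most $1$ per round, and it stops increasing once it reaches $1$. So $\sum_{u\in F}P''(u,y)=f(y)\le2$, which proves (S2).

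*Loads.* By (B1), the expected load contributed by the options $B_j$ in one round satisfies
$$\Big\|\sum_{j,x}w_j(x)L_{B_j}(x)\Big\|_\infty\le5\sum_ja_j(u)+\rho\sum_x\Delta(x).$$
The final set $U$ has at most $R'\sigma'$ nodes. By (5), the average of this bound over the rounds is at most $10+5\rho R'\delta\le11$. At height $j$, the two connectors add at most $2(12\cdot2^{j-1}-11)$. This proves (4). The option takes at least one step because $O_1$ does. ∎

**Proof of Lemma 6.4.** *Loss.* Set $\phi_0\equiv-H$, so that $\phi_0\le J_0$. For $l=1,\dots,H$, let $O_l=\text{SPREAD}(X,2n,40q,0,\phi_{l-1})$, and let $\phi_l$ be its values. These are values of concatenated options with terminal function $\phi_0$, so $\|\phi_l\|_\infty\le2H$.

By Lemma 6.1, the total number of calls is $N^{O(1)}$. Its product with $\eta$ is at most $1/N\le\epsilon$. Hence all calls are admissible, and $\phi_H\le J_0+\epsilon$.

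The controller runs $O_H,\dots,O_1$ in order. Each takes at least one step, so the episode is completed, and the expected loss is $\phi_H$.

*Balance.* A SPREAD option with $\sigma>1$ runs at most $k+2$ options of its children in sequence. Each has expected load of norm at most $\kappa$, conditional on everything before its start. At any moment, the remaining load consists of the remainder of the current child and the loads of children not yet started. So the bound on the conditional expected remaining load grows by at most $(k+2)\kappa$ per level of the recursion. It is $1$ at the bottom, and thus $O(k\kappa\log n)$ for each $O_l$.

For $O_l$ we have $F=X$, so $P''=0$. It therefore stops before the end of the episode with probability at most $n/(2n)=1/2$. The options $O_l$ not yet started contribute at most $2\kappa$ in total. Hence the controller is $O(k\kappa\log n)=O(\log^{1+\gamma}N)$-balanced.

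*Running time.* In the base case, the minimization over $d$ separates by coordinates. In the other calls, stopping matrices, losses, and loads are obtained from those of the subcalls by sums and matrix products. So the number of arithmetic operations is polynomial.

Every coin used by the controller has a denominator with $O(\log N)$ bits, and an execution invokes each call's option at most once. Thus all stopping probabilities, expected losses, and loads have a common denominator of polynomial length. The same length bound follows for the multiplicative weights and the multipliers. Each successive computation of values multiplies their common denominator by a number of polynomial length. So the bit complexity is polynomial. The controller is executed by traversing the stored recursion trees. ∎

**Proof of Theorem 6.5.** Fix a target $v\in[0,\mathrm{OPT}_D]$. For a probability vector $(y_0,\dots,y_m)$, apply Lemma 6.4 with error $\epsilon/3$ to the loss $\ell=-y_0r+\sum_iy_ic_i$. By Lemma 5.1(a), a policy attaining $\mathrm{OPT}_D$ is among the competitors defining $J_0$. That policy is safe, so the returned controller satisfies
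$$y_0(v-V)+\sum_iy_iC_i\le\epsilon/3.$$

Choose $y$ by multiplicative weights with payoffs $(v-V,C_1,\dots,C_m)\in[-H,H]^{m+1}$. After $O(H^2\log(m+1)/\epsilon^2)$ rounds, the uniform mixture of the returned controllers has $V\ge v-2\epsilon/3$ and $C_i\le2\epsilon/3$ for all $i$.

Run this for every multiple $v$ of $\epsilon/3$ in $[0,H]$. Among the mixtures whose costs are all at most $\epsilon$, output one with the largest reward. Its reward is at least $\mathrm{OPT}_D-\epsilon$. A mixture of $B$-balanced controllers is $B$-balanced, so Lemma 5.1(b) gives the debt bound. ∎

**Proof of Corollary 6.6.** Let $\bar D$ be the debt bound of Theorem 6.5. Follow its policy, but use recovery actions during the last $\min\{H,\lceil\bar D/\zeta\rceil\}$ steps. From any earlier trajectory, the expected cost before the switch is at most $\bar D$, and the recovery steps cancel it. From any later trajectory, all remaining costs are negative. At most $\lceil\bar D/\zeta\rceil$ reward is lost. ∎

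**Proof of Corollary 6.7.** Add to every node an action *quit*, with zero costs and rewards, that leads to an absorbing state with zero costs and rewards. Modify the benchmark so that it quits after every trajectory of probability zero. It then has debt at most $D$.

Let $\epsilon'=\epsilon/(4H)$. Assign loss $1$ to quitting and loss $-\epsilon'r$ to the other actions. Lemma 6.4, with error $\epsilon'\epsilon$, gives a controller satisfying
$$\Pr[\text{quit}]-\epsilon'V\le-\epsilon'V^\star+\epsilon'\epsilon.$$
Hence $V\ge V^\star-\epsilon$ and $\Pr[\text{quit}]\le\epsilon/2$. In the original CMDP, act arbitrarily once the controller quits. It remains to bound the realized costs in the modified CMDP with failure probability $\epsilon/2$.

Fix $i$, let $\xi_t=c_{t,i}+d_{t,i}\in[-2,2]$, and let $W_t$ be the conditional expectation of $\sum_{t'\ge t}\xi_{t'}$ given the entire past. Then $|W_t|\le\bar D$ for an integer $\bar D=O(D\log^{1+\gamma}N)$. If $\bar D>H$, the claims are trivial.

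Otherwise, sample the martingale $\sum_{t'<t}\xi_{t'}+W_t$ every $\bar D$ steps. It has at most $\lceil H/\bar D\rceil$ increments, each at most $4\bar D$ in absolute value. Apply Azuma's inequality and take a union bound over all constraints and pairs of sampled times. With probability at least $1-\epsilon/2$, all the resulting differences are $O(\sqrt{\bar DH\log N})$. Every interval sum of $\xi$ is within $O(\bar D)$ of such a difference, and $c_{t,i}\le\xi_t$. This proves the first bound.

If the costs are nonnegative, the expected remaining cost is always at most $W_t\le\bar D$. By Markov's inequality, from any moment, a further $2\bar D$ is accumulated with probability at most $1/2$. Each step costs at most $1$, so the total exceeds $j(2\bar D+1)$ with probability at most $2^{-j}$. Taking $j=\lceil\log(2m/\epsilon)\rceil$ and a union bound over the constraints proves the second bound. ∎
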